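# The Cost of Carrying Out a Threat: Separating Static and Dynamic Regret in Learning to Design Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** An information designer repeatedly advises a strategic receiver whose prior she does not know. Li and Lin (2026) obtain $O(\log^2T)$ regret against both the repeated one-shot optimum (the static benchmark) and the optimal $T$-period strategy (the dynamic benchmark). We show that the optimal rates for the two benchmarks differ. Fix a known discount factor in $(0,1)$ and a finite game satisfying their regularity assumptions. Then static regret $O(\log\log T)$ is attainable. So is dynamic regret $O(\Lambda\log(e\log T/\Lambda))$, where $\Lambda=\log\min\{T,e/r\}$ and $r$ is the payoff gap between the uninformed receiver's two best actions. For every discount factor, we give fixed games in which these bounds are tight, the second for all small $r\ge0$. In particular, dynamic regret is $O(\log\log T)$ for almost every prior, but an indifferent receiver can force $\Omega(\log T)$.

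## 1 Introduction

A designer (she) who advises the same receiver (he) many times can threaten to stop advising him. The threat lets her recommend actions that he would otherwise refuse. If she knows his prior, he always obeys and the threat costs her nothing. If she does not, she learns from the occasions on which he disobeys, and on those occasions she must carry the threat out.

For example, consider a platform that earns a commission when an investor buys an asset. The investor tolerates inflated recommendations because he values future advice. To find out how much inflation he tolerates, the platform must sometimes provoke a refusal. It must then deny him the value of its advice, and it may lose commissions while doing so.

Li and Lin (2026) introduce this learning problem. They prove $O(\log^2T)$ regret against both benchmarks and emphasize that the stronger benchmark costs nothing extra in their rates. For a fixed discount factor, their lower bound does not grow with $T$. How far can the two upper bounds be improved, and are the benchmarks equally hard to learn?

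The answer depends on the receiver's *default gap* $r$, the difference between the expected payoffs of his best and second-best actions under his prior. For $T\ge3$, define

$$\Lambda=\log\min\{T,\,e/r\},\qquad \Psi(r,T)=\Lambda\,\log\frac{e\log T}{\Lambda}.$$

We keep Li and Lin's regularity assumptions and a fixed, known discount factor. The receiver forecasts future signals with his own prior, and the designer may use any finite signal set. Constants depend on the game and the discount factor.

Our first main result is a lower bound. For every discount factor, there is a game with three states and three actions in which dynamic regret is $\Omega(\Psi(r,T))$ for all small $r\ge0$ (Theorem 3). Our second main result is an algorithm with dynamic regret $O(\Psi(r,T))$ in every regular game, without knowledge of $r$ (Theorem 2). For comparison, we show that the optimal static rate is $\log\log T$, with an upper bound that does not depend on $r$ (Theorems 1 and 4).

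| Regret | Li and Lin (2026) | Optimal rate |
|---|---|---|
| Static | $O(\log^2T)$ | $\log\log T$ |
| Dynamic, fixed small $r>0$ | $O(\log^2T)$ | $\log(1/r)\cdot\log\log T$ |
| Dynamic, $r=0$ | $O(\log^2T)$ | $\log T$ |

Each rate is attainable in every regular game and unavoidable in some fixed game. Thus the worst-case dynamic rate is exponentially larger than the static rate.

To see the intuition, note that competing with the dynamic benchmark requires an almost maximal threat. If the incentive constraints have slack $\delta$, a disobedient receiver must be held within $O(\delta)$ of his uninformed payoff. Silence achieves this in about $\log(1/\delta)$ periods. When $r>0$ there is a shortcut. The designer reveals information that does not change his best action, asks him to take a slightly worse action as a fee, and readmits him after about $\log(1/r)$ periods. When he is indifferent, every signal that could support such a fee may also be valuable to him, and the shortcut disappears. Learning takes about $\log\log T$ refusals, with $\log(1/\delta)$ growing geometrically. Their costs $\min\{\log(1/\delta),\log(1/r)\}$ add up to $\Psi(r,T)$.

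### 1.1 Related Work

First, this paper contributes to learning in Bayesian persuasion (Kamenica and Gentzkow, 2011). We take the model and a coarse initial estimation procedure from Li and Lin (2026). For myopic receivers whose unknown prior is the true distribution, Li and Lin (2025) prove worst-case rates of $\log T$ in general and $\log\log T$ for two actions. Pan et al. (2026) obtain $\log\log T$ for a myopic receiver with an unknown scalar bias, by probing binding incentive constraints. We also probe such constraints. Neither myopic model involves threats. Our robustification builds on Zu et al. (2021) and on the payoff-improving version of Li and Lin (2026).

Our work also relates to pricing. The $\log\log T$ rate from one-sided search is due to Kleinberg and Leighton (2003). Drutsa (2017) obtains it for the strategic buyer of Amin et al. (2013), and Zuo (2026) shows that menus remove the dependence on $T$. We borrow lopsided cuts from contextual pricing (Paes Leme and Schneider, 2018) and delayed reactions from the literature on non-myopic agents (Haghtalab et al., 2022). These papers compete with one-period optima.

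Finally, future information serves as a reward in Ball (2023) and Bernasconi et al. (2023). Our fee is a stick-and-carrot punishment in the spirit of Abreu (1986). Our lower bound measures information per unit cost, a viewpoint due to Verdú (1990).

## 2 Models and Preliminaries

### 2.1 Models

**Environment.** There are finite sets $\Omega$ of states and $A$ of actions. The designer and the receiver have payoffs $u,v:A\times\Omega\to[0,1]$. States are i.i.d. with law $\mu_D$. The receiver believes that they are i.i.d. with law $\mu$, and he discounts by $\gamma\in(0,1)$. The designer does not discount, and she knows everything except $\mu$. Write $H=1/(1-\gamma)$ and $H_n=H(1-\gamma^n)$.

**Learning process.** The designer commits to an algorithm that maps each history $h_{t-1}$ of schemes, signals and actions to a signaling scheme for period $t\le T$. She may use any finite signal set, so public lotteries can be included in signals. The receiver best responds to the whole algorithm. Li and Lin leave implicit the law under which he forecasts future signals; we take it to be his own belief $\mu$.

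Our upper bounds hold for every best response. Our lower bounds hold even when ties favor the designer. It suffices to consider pure best responses.

**Benchmarks and regrets.** Let $U^*_{\rm BP}$ and $\mathcal U_T^{**}$ be the designer's optimal one-period and $T$-period payoffs when she knows $\mu$ and ties favor her. If her algorithm earns $\mathcal U_T$, then

$$\mathrm{Reg}^{\rm static}=T\,U^*_{\rm BP}-\mathcal U_T,\qquad \mathrm{Reg}^{\rm dynamic}=\mathcal U_T^{**}-\mathcal U_T .$$

We do not use Li and Lin's reduction to history-independent strategies. Our upper bound competes with all strategies, while our lower bound needs only a history-independent competitor.

### 2.2 Regularity Assumptions

As in Li and Lin (2026), we assume the following throughout.

1. Both $\mu$ and $\mu_D$ lie in $\mathcal M=\{\mu':\min_\omega\mu'(\omega)\ge p_0\}$ for a known $p_0>0$.
2. Each action $a$ beats all others by a margin $D>0$ at some belief $\eta_a$.
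3. Each state $\omega$ has a receiver-optimal action $a^*_\omega$ that beats all others by $G>0$.
4. The actions $a^*_\omega$ are not all equal.

Constants $c,C>0$, and those hidden in $O(\cdot)$, depend only on the environment, including $\gamma$ and $p_0$. Distances between beliefs are in $\ell_1$, and logarithms are natural.

### 2.3 Plans

Let $\ell(a,\omega)=v(a^*_\omega,\omega)-v(a,\omega)$ be the receiver's *loss*, extended linearly to beliefs. Without information, he takes a default action $a_0$ and loses $\ell_0=\min_a\ell(a,\mu)\ge p_0G$.

A *plan* $P$ of length $n$ consists of a scheme and, for each signal $s$, a recommendation $a_s$ and a plan $P_s$ of length $n-1$. The plan of length $0$ is empty. Under obedience, let $U(P)$ be the designer's total payoff and $L(P)$ the receiver's discounted loss. With $\nu_s$ denoting his posterior, define the *rent* and the *slack* by

$$g(P)=H_n\ell_0-L(P),\qquad x_s=\min_{b\ne a_s}\ell(b,\nu_s)-\ell(a_s,\nu_s)+\gamma g(P_s).$$

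The slack is his advantage from obeying if disobedience leads to permanent silence. If $p_s$ is the probability he assigns to $s$, then

$$g(P)=\sum_s p_s\big[\ell(a_0,\nu_s)-\ell(a_s,\nu_s)+\gamma g(P_s)\big].\tag{1}$$

By induction, a plan whose slacks are all nonnegative has nonnegative rent.

These quantities depend on $\mu$. The period-$t$ loss is the expectation of a $[0,1]$-valued function under $\mu^{\otimes t}$, so its first two derivatives in a unit direction are bounded by $t$ and $t^2$. Hence $L(P)$ has uniformly bounded first and second derivatives on $\mathcal M$. So does $\nu_s$: after scaling the largest likelihood to one, the denominator in Bayes' rule is at least $p_0$. In particular, slacks are $O(1)$-Lipschitz in $\mu$.

## 3 Learning Against the Static Benchmark

Both of our algorithms begin with Algorithm 3 of Li and Lin (2026). By their Lemma 3, it estimates $\mu$ to any prescribed constant accuracy in $O(1)$ expected periods. Their proof bounds the gain from manipulation by discounting alone, so it is valid whatever follows. Projecting onto $\mathcal M$ at most doubles the error.

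The algorithms then proceed in *phases*. A phase starts with $\hat\mu\in\mathcal M$ satisfying $\|\hat\mu-\mu\|\le\varepsilon$ and ends with an estimate of accuracy $\varepsilon^{5/4}$. The first $\varepsilon$ is a sufficiently small constant. Once $\varepsilon\le T^{-2}$, learning stops and the current phase lasts until the end. There are thus $O(\log\log T)$ phases.

Within a phase, let $\delta=\sqrt\varepsilon$, and let $m=O(\log(1/\varepsilon))$ be the least integer with $\gamma^{m-2}H\le\varepsilon^2$.

### 3.1 Learning the Belief from Offers

The designer learns through *offers*, which give the receiver a small chance of a reward for disobeying. The following schemes let her tune the reward. Put $c_0=p_0G^2/16$.

**Lemma 1.** *For each $y\in[0,2c_0]^\Omega$, there is a direct scheme $\pi_y$ with loss $\langle y,\mu\rangle$ and one-period slacks at least $G/2$, under every $\mu\in\mathcal M$.*

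*Proof.* For each $\omega$, choose $b_\omega\ne a^*_\omega$ that is optimal in another state. Recommend $b_\omega$ with probability $y(\omega)/\ell(b_\omega,\omega)\le p_0G/8$, and $a^*_\omega$ otherwise. Each recommendation is wrong with posterior probability at most $G/7$, so its slack is at least $G-2G/7$. ∎

**Lemma 2 (Search).** *Suppose that each offer has parameters $q\in[0,1]$ and $y\in[0,2c_0]^\Omega$, and that the receiver's gain from accepting it is*

$$\Gamma_0(\mu)+q\,\Gamma_1(\mu)\pm\gamma q\,\langle y-c_0\mathbf 1,\mu\rangle+O(\varepsilon^2).\tag{2}$$

*The sign and the functions $\Gamma_0,\Gamma_1$ are known and may vary across offers. Assume that the functions and their first two derivatives are uniformly bounded, that $-\Gamma_0(\hat\mu)\in[c\delta,C\delta]$, and that $\Gamma_1(\hat\mu)\ge c$.*

*Then the designer can choose the parameters, with $q=O(\delta)$, so that at most $O(1)$ acceptances and $O(\varepsilon^{-1/8}\log(1/\varepsilon))$ refusals occur before she knows $\mu$ to accuracy $\varepsilon^{5/4}$.*

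*Proof.* Let $q_0=-\Gamma_0(\hat\mu)/\Gamma_1(\hat\mu)$, $w=\nabla(\Gamma_0+q_0\Gamma_1)(\hat\mu)$ and $\alpha=\gamma c_0q_0/2\ge c\delta$. Given $\xi\in[-1,1]^\Omega$ and $\beta=O(\varepsilon)$, set

$$q=q_0-\beta/\Gamma_1(\hat\mu),\qquad y=c_0\mathbf 1\pm\tfrac{c_0}{2}\big(\xi-\langle\xi,\hat\mu\rangle\mathbf 1\big).$$

By Taylor's theorem, the gain is $\psi(\mu)-\beta+O(\varepsilon^2)$, where $\psi(\mu)=\langle w+\alpha\xi,\mu-\hat\mu\rangle$.

Maintain a convex body $\mathcal K$ in the affine hull of the simplex, which has dimension $d=|\Omega|-1$. Initially $\mathcal K$ is the ball of radius $2\varepsilon$ around $\hat\mu$. While its diameter exceeds $\varepsilon^{5/4}$, take $z,z'\in\mathcal K$ attaining the diameter. For one of the two choices $\xi=\pm\operatorname{sign}(z-z')$, the range $[\bar\psi-R,\bar\psi]$ of $\psi$ on $\mathcal K$ has length $R\ge\alpha\|z-z'\|\ge c\varepsilon^{7/4}$.

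Let $\lambda=\varepsilon^{1/(8d)}$ and use $\beta=\bar\psi-2\lambda R$. After an acceptance, keep the part of $\mathcal K$ where $\psi\ge\beta-\lambda R$. After a refusal, keep the part where $\psi\le\beta+\lambda R$. Since $\lambda R\ge c\varepsilon^{15/8}$ dominates $O(\varepsilon^2)$, the ball of radius $\varepsilon^2$ around $\mu$ is never cut. The volume therefore stays above $(\varepsilon/2)^d$ times its initial value.

A refusal removes the interior of a copy of $\mathcal K$ scaled by $\lambda$ about a maximizer of $\psi$. It multiplies the volume by at most $1-\varepsilon^{1/8}$. An acceptance removes the interior of a copy scaled by $1-3\lambda$ about a minimizer. It multiplies the volume by at most $3d\lambda\le\sqrt\lambda$. Both counts follow.

At the end, return a point of $\mathcal K\cap\mathcal M$. Off the path of play this set may be empty, in which case return $\hat\mu$. ∎

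### 3.2 Optimistic Robustification

A small reward matters only where the slack is small, and such signals may be rare. We handle this with an exploration bonus, as is common in bandit learning.

Fix a large constant $K$. Call a plan *admissible* if all its slacks under $\hat\mu$ are at least $\delta$. Each realized signal earns a fictitious *bonus* $(K\delta-x_s)^+$, computed under $\hat\mu$. A signal is *tight* if its bonus is positive. The *score* of a plan is $U(P)$ plus its expected total bonus under $\mu_D$. Let $J_n$ be the supremum of the scores of admissible plans of length $n$.

**Lemma 3.** *$J_1\ge U^*_{\rm BP}$.*

See Appendix A for the proof. The lemma lets us charge the whole cost of robustness to tight signals, which are also the opportunities to learn.

### 3.3 Full Learning Algorithm

We make an offer at a tight signal whenever $\varepsilon>T^{-2}$, at least $m$ further periods remain, and the phase has had no offer in the preceding $m$ periods. The receiver *accepts* by taking a designated action $b$ that attains the minimum in $x_s$ under $\hat\mu$.

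If $\varepsilon>T^{-2}$, every tight signal carries an offer, follows one within $m$ periods, or occurs in the last $m$ periods. So whenever Lemma 2 applies, the total bonus in a phase is

$$O\big(\delta\, m\,\varepsilon^{-1/8}\log(1/\varepsilon)\big)=O(1).\tag{3}$$

If $\varepsilon\le T^{-2}$, the total bonus is at most $K\delta T=O(1)$ as well.

**Algorithm 1 (one phase).**

1. Repeat an admissible one-period scheme whose score is at least $J_1-1/T$.
2. In the period after an offer, replace the scheme with probability $q$. Use $\pi_0$ if the offer was accepted and $\pi_y$ otherwise. Choose $q,y$ by Lemma 2.
3. Ignore all actions other than responses to offers. End the phase $m$ periods after the search finishes.

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 has $\mathrm{Reg}^{\rm static}=O(\log\log T)$, uniformly over $\mu\in\mathcal M$.*

*Proof.* All slacks under $\mu$ are at least $\delta-O(\varepsilon)>0$. The receiver therefore obeys unless he accepts an offer. Periods more than $m$ after an offer contribute $O(\varepsilon^2)$ to his comparison, so accepting gains

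$$\ell(a_s,\nu_s)-\ell(b,\nu_s)+\gamma q\langle y,\mu\rangle+O(\varepsilon^2).$$

This has the form (2), with $\Gamma_0(\hat\mu)=-x_s$ and $\Gamma_1=\gamma c_0$. Hence Lemma 2 applies in each phase.

By Lemma 3, the regret is at most one plus the expected sum of three terms: the total bonus, the number of acceptances, and the number of replaced periods. Each is $O(1)$ per phase in expectation, by (3), Lemma 2 and $q=O(\delta)$. ∎

## 4 Learning Against the Dynamic Benchmark

### 4.1 Optimistic Dynamic Robustification

Let $W_n$ be the supremum of $U(P)$ over plans of length $n$ in which every signal satisfies, under the receiver's actual belief $\mu$,

$$\ell(a_s,\nu_s)+\gamma L(P_s)\le\min_{b\ne a_s}\ell(b,\nu_s)+\gamma H\ell_0.\tag{4}$$

The path of play under any strategy and best response is such a plan, because the receiver can always deviate and then play $a_0$. Condition (4) survives both truncation and passing to a subplan. Hence

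$$\mathcal U^{**}_T\le W_T,\qquad W_{n+n'}\le W_n+W_{n'},\qquad W_n\le n.\tag{5}$$

**Lemma 4.** *$J_n\ge W_n-O(1)$ for all $n$.*

See Appendix A for the proof. For each $n$, fix an admissible plan $P_n^*$ with score at least $J_n-1$. Such a plan can be interrupted at any time at constant cost.

**Lemma 5.** *Run $P^*_n$ with an obedient receiver through a stopping time $\tau\le n$. The expected payoff plus bonus is at least $\mathbb E W_\tau-O(1)$.*

*Proof.* Append one admissible plan to every leaf of another. A signal followed by $j$ periods of the first plan gains between $0$ and $\gamma^{j+1}H$ in slack. The result is admissible and loses at most $H^2$ in bonus. Thus $J_{n+n'}\ge J_n+J_{n'}-H^2$.

The subplan remaining after $\tau$ is admissible, so its score is at most $J_{n-\tau}$. The expected score through $\tau$ is therefore at least $J_n-1-\mathbb EJ_{n-\tau}\ge\mathbb EJ_\tau-1-H^2$. Apply Lemma 4. ∎

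### 4.2 Short Punishments

**Lemma 6.** *For $n\ge m$, there is a plan $Z_n$ of length $n$ whose rent under $\hat\mu$ is at most $\delta/4$ and whose slacks under $\hat\mu$ are at least $c\delta$. It either ends or enters some $P^*_{n'}$ after an expected*

$$O\big(\min\{\log(1/\varepsilon),\ \log(e/r)\}\big)$$

*periods.*

*Proof.* Work under $\hat\mu$, with default action $a_0$ and default gap $\hat r$. Put $\sigma=\max\{\hat r,\delta\}$. Since $|r-\hat r|\le\varepsilon$, we have $\sigma\ge\max\{r/2,\delta\}$. Let $l$ be the least integer with $\gamma^lH\le\sigma/4$. Then $l\le m-2$, and $l$ has the order stated in the lemma.

Let $R_n$ consist of $l$ uninformative periods recommending $a_0$, one fully revealing period, and then $P^*_{n-l-1}$. Its rent lies in $[\gamma^lp_0G,\gamma^lH]\subseteq[c\sigma,\sigma/4]$. Its slacks are at least $c\delta$. If $\hat r\le\delta$, take $Z_n=R_n$.

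Suppose that $\hat r>\delta$. For $n\le l+1$, let $Z_n$ be uninformative and recommend $a_0$ throughout. It has rent $0$ and slacks $\hat r$. For larger $n$, define the fee and the margin of the default action by

$$\varphi=\big(\gamma g(R_{n-1})-\delta/4\big)^+<\hat r,\qquad \chi(\nu)=\min_{b\ne a_0}\ell(b,\nu)-\ell(a_0,\nu).$$

Let $b$ be the second-best action at $\hat\mu$. Along the segment $\nu=(1-\alpha)\hat\mu+\alpha\eta_b$, the function $\chi$ starts at $\hat r$ and is at most $(1-\alpha)\hat r-\alpha D$. So $\chi(\nu)=\varphi$ for some $\alpha\le\min\{1,\hat r/D\}$.

With $p=p_0D/8$, write $\hat\mu=p\nu+(1-p)\nu'$. Then $\|\nu'-\hat\mu\|\le4p\alpha\le\min\{p_0,\hat r\}/2$. Thus $\nu'$ is a belief and $\chi(\nu')\ge\hat r/2$. The first period of $Z_n$ induces these two posteriors:

- At $\nu$, recommend the best action other than $a_0$ and continue with $R_{n-1}$. The slack is $\gamma g(R_{n-1})-\varphi\in[c\delta,\delta/4]$.
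- At $\nu'$, recommend $a_0$ and continue with $Z_{n-1}$. The slack is at least $\hat r/2$.

By (1) and induction, $g(Z_n)\le p\delta/4+(1-p)\gamma g(Z_{n-1})\le\delta/4$. The first signal has true probability at least $p_0p$ in each period, so the expected duration is $l+O(1)$. ∎

### 4.3 Full Learning Algorithm

A *run* is a stretch of periods governed by one copy of some $P_n^*$, from its root until an accepted offer or the end of the game. Offers follow the schedule of Section 3.3. They are made, and bonuses are counted, only within runs.

**Algorithm 2 (one phase).**

1. Start $P_n^*$, where $n$ is the number of remaining periods. Answer any disobedience other than an acceptance with permanent silence.
2. Choose the parameters $q,y$ of each offer by Lemma 2. If the receiver obeys, continue the current plan.
3. If he accepts with $n$ periods remaining, switch to $Z_n$ with probability $1-q$. With probability $q$, switch to $\pi_y$ followed by $P^*_{n-1}$.
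4. Once the search finishes, make one last offer. If he accepts, reveal the next state, ignore his action in that period, and start the next phase. If he obeys, continue the plan with no further offers.

**Theorem 2.** *Under Assumptions 1–4, Algorithm 2 has $\mathrm{Reg}^{\rm dynamic}=O(\Psi(r,T))$, uniformly over $\mu\in\mathcal M$, where $r$ is the default gap of $\mu$.*

*Proof.* *Incentives.* Consider a phase with an accurate estimate. Every plan used has slacks at least $c\delta-O(\varepsilon)>0$ under $\mu$. By always obeying, the receiver keeps the current plan in force until the end. He therefore never triggers permanent silence.

After either response to a search offer, he thus obeys for the next $m$ periods. His gain from accepting has the form (2), with the minus sign and

$$\Gamma_0=\ell(a_s,\nu_s)-\ell(b,\nu_s)+\gamma\big(L(P_s)-L(Z_n)\big),\qquad \Gamma_1=\gamma\big(L(Z_n)-c_0-\gamma L(P^*_{n-1})\big).$$

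At $\hat\mu$ we have

$$\Gamma_0=-x_s+\gamma g(Z_n)\in[-K\delta,-3\delta/4],\qquad \Gamma_1=\gamma\big(\ell_0-c_0+\gamma g(P^*_{n-1})-g(Z_n)\big)\ge c.$$

So Lemma 2 applies, and the next estimate is accurate. He accepts the last offer, since doing so gains at least $\gamma p_0G-K\delta-O(\varepsilon)>0$.

*Regret.* Let $N$ be the number of periods outside runs, and let $\tau_1,\tau_2,\dots$ be the lengths of the runs. By (5), $\mathcal U^{**}_T\le N+\sum_iW_{\tau_i}$ on every path. Apply Lemma 5 to each run, conditionally on the history before it. An acceptance changes the payoff of that run by at most one. Therefore

$$\mathrm{Reg}^{\rm dynamic}\le\mathbb E\big[N+C\cdot(\text{number of runs})+\text{total bonus}\big].$$

A phase has $O(1)$ acceptances, hence $O(1)$ runs. Its bonus is $O(1)$ by (3). By Lemma 6, a phase with $\varepsilon>T^{-2}$ contributes $O(\min\{\log(1/\varepsilon),\Lambda\})$. The initial estimation and a phase with $\varepsilon\le T^{-2}$ contribute $O(1)$.

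The values $\log(1/\varepsilon)$ grow geometrically. Those below $\Lambda$ sum to $O(\Lambda)$, and $O(\log(e\log T/\Lambda))$ of them lie between $\Lambda$ and $2\log T$. ∎

## 5 Necessity of Long Punishments: Lower Bounds on Regrets

**Theorem 3.** *For every $\gamma\in(0,1)$, there is an environment with three states and three actions that satisfies Assumptions 1–4 and has the following property. There are constants $r_0,c,C>0$, an interval $\Theta$, and beliefs $\mu^{r,\theta}$ with default gap $r$, such that for every $r\in[0,r_0]$ and every choice of an algorithm for each horizon:*

*(a) for all $T\ge3$, the average of $\mathrm{Reg}^{\rm dynamic}$ over $\theta\in\Theta$ is at least $c\,\Psi(r,T)-C$;*

*(b) for almost every fixed $\theta\in\Theta$, $\ \limsup_{T\to\infty}\mathrm{Reg}^{\rm dynamic}/\Psi(r,T)\ge c$.*

With $r=0$, part (b) rules out $o(\log T)$ regret even if the constant may depend on the unknown belief.

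**Theorem 4.** *For every $\gamma\in(0,1)$, there is an environment with two states and two actions, satisfying Assumptions 1–4, in which every algorithm has $\sup_{\mu\in\mathcal M}\mathrm{Reg}^{\rm static}\ge c\log\log T-C$.*

Both theorems rest on the following lemma, in which $I$ denotes mutual information. The lemma and Theorem 4 are proved in Appendix B.

**Lemma 7.** *Let $Y$ have density at most $e^M$, where $M\ge12$, and let $1\le\lambda\le M$. Suppose that numbers $c_1,\dots,c_T$ satisfy, for every $t$:*

*(i) $\mathbb E|\hat Y_t-Y|\le c_t$ for some function $\hat Y_t$ of $h_{t-1}$;*

*(ii) $I(Y;h_t)-I(Y;h_{t-1})\le(1+\lambda^{-1}\log t)\,c_t+2t^{-2}$.*

*Then $\sum_tc_t\ge\frac{\lambda}{24}\lfloor\log_2(M^{-1}\log T)\rfloor$.*

In our applications $Y$ determines the receiver's belief. Given $h_{t-1}$, the signal $s_t$ is independent of $Y$. The increment in (ii) is therefore at most the conditional entropy of the action $a_t$. That entropy is at most the expected *log loss* $-\log\hat P(a_t)$ of any forecast $\hat P$ based on $(h_{t-1},s_t)$.

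### 5.1 The Instance

Let $k=32H^2$. State $0$ is good, and states $1$ and $2$ are bad. The receiver can buy ($\mathsf B$), play safe ($\mathsf S$) or decline ($\mathsf N$). In this section we rescale his loss, so that $v=1-\ell/k$.

| Action | $\ell$ in states $0,1,2$ | $u$ in states $0,1,2$ |
|---|---|---|
| $\mathsf B$ | $0,\ k,\ k$ | $1,\ 1,\ 0$ |
| $\mathsf S$ | $1,\ 1,\ 1$ | $0,\ 0,\ 0$ |
| $\mathsf N$ | $k,\ 0,\ 0$ | $0,\ 1-\iota,\ 1$ |

The constant $\iota\in(0,1/2]$ is fixed in Lemma 8. With $\bar\theta=(1-1/k)/2$, let

$$\mu_D=\big(\tfrac1k,\ \bar\theta,\ \bar\theta\big),\qquad \mu^{r,\theta}=\big(\mu_0,\ \theta,\ 1-\mu_0-\theta\big),\quad \mu_0=\tfrac1k+r.$$

Choose $r_0$ and an interval $\Theta\ni\bar\theta$ so small that $|\mu^{r,\theta}(\omega)/\mu_D(\omega)-1|\le\kappa:=1/(8H)$ in every state. The two players' posteriors are then within a factor of two, and $\gamma(1+\kappa)\le1-1/(2H)$. The assumptions hold with $p_0=1/(2k)$. Without information, $\mathsf S$ loses $1$ and $\mathsf N$ loses $1+kr$, so the default gap is $r$.

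**A competitor.** Let $p^*$ be the positive root of

$$kp=(\mu_0+p)(H-\gamma Hkp),\tag{6}$$

and put $L^*=Hkp^*$ and $y^*=p^*/\theta$. The root does not depend on $\theta$ and is bounded away from zero for $r\le r_0$. Since $(k-H)p^*\le H\mu_0\le2H/k$, we have $L^*\le4H^2/k=1/8$.

Recommend $\mathsf B$ in state $0$, and also with probability $y^*$ in state $1$. Otherwise recommend $\mathsf N$. In each period, this scheme costs the receiver $kp^*$ and gives the designer

$$u^*=1-\iota\bar\theta(1-y^*).$$

Use it until the last $j$ periods and reveal the state in those, where $j=O(1)$ satisfies $\gamma^jH\le L^*$. Punish disobedience by silence.

The rent is at least $H-L^*$ when revelation starts. The same holds earlier, because $1-kp^*+\gamma(H-L^*)=H-L^*$. By (6), the best deviation from $\mathsf B$ saves exactly $\gamma(H-L^*)$. The recommendation $\mathsf N$ is myopically optimal. Obedience is thus a best response, and

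$$\mathcal U^{**}_T\ge Tu^*-O(1).\tag{7}$$

### 5.2 Proof of the Dynamic Regret Lower Bound

Fix an algorithm, a belief $\mu^{r,\theta}$ and a pure best response. Let $L_t$ be the receiver's optimal discounted loss from period $t$ on, given $h_{t-1}$, with $L_{T+1}=0$. After the signal, let $\nu_t$ be his posterior and $Q_t(a)$ his discounted loss from taking $a$ and continuing optimally. Then

$$Q_t:=\min_aQ_t(a)=\ell(a_t,\nu_t)+\gamma L_{t+1}.$$

Since he can always play $\mathsf S$, the quantities $L_t$, $Q_t$ and $Q_t(\mathsf S)$ lie in $[0,H]$.

Write $\mathbb E_t$ and $\mathbb E^R_t$ for expectations given $h_{t-1}$ under $\mu_D$ and under his belief. Any variable $Z$ determined in period $t$ satisfies $|\mathbb E_t^RZ-\mathbb E_tZ|\le\kappa\,\mathbb E_t|Z|$. Define

$$d_t=\mathbb P_t\big(u(a_t,\omega_t)=0\big),\qquad y_t=\mathbb P_t(a_t=\mathsf B\mid\omega_t=1),\qquad w_t=k\theta(y_t-y^*),$$

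$$z_t=L_t-L^*,\qquad X_t=\mathbb E^R_t\big[\mathbf 1\{a_t=\mathsf B\}(H-Q_t)\big]\ge0 .$$

For a sequence $Z_t$, write $\langle Z\rangle=\sum_{t\le T}\mathbb EZ_t$. Let $\mathcal R=1+\langle d\rangle+\langle|z|\rangle$. The first step shows that low regret forces play to stay close to the competitor.

**Lemma 8.** *For a suitable $\iota$, $\ \mathrm{Reg}^{\rm dynamic}\ge c\mathcal R-C$. Moreover, $\langle|w|\rangle+\langle X\rangle=O(\mathcal R)$.*

*Proof.* Up to $O(d_t)$, the receiver assigns probability $\mu_0+\theta y_t$ to buying, and his expected current loss is $k\theta y_t$, all of it from buying. Using $L^*=kp^*+\gamma L^*$ and (6), we get

$$z_t=w_t+\gamma\,\mathbb E_t^Rz_{t+1}+O(d_t),\tag{8}$$

$$X_t=(\alpha-1)w_t-\gamma\,\mathbb E^R_t\big[\mathbf 1\{a_t=\mathsf B\}z_{t+1}\big]+O(d_t),\tag{9}$$

where $\alpha=(H-\gamma L^*)/k\le1/(32H)$. These identities give the second claim.

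Put $E=1+\langle d\rangle$. Shifting the index in a sum of $z_t$ changes it by $O(1)$, so (8) gives $\langle|w|\rangle\le2\langle|z|\rangle+O(E)$. Adding (8) and (9), and using $X_t\ge0$, gives

$$z_t^+\le\alpha|w_t|+\big(1-\tfrac1{2H}\big)\mathbb E_tz_{t+1}^++O(d_t).$$

Hence $\langle z^+\rangle\le2H\alpha\langle|w|\rangle+O(E)\le\frac18\langle|z|\rangle+O(E)$. It follows that $\langle z\rangle\le-\frac34\langle|z|\rangle+O(E)$. By (8) again,

$$\langle w\rangle\le(1-\gamma)\langle z\rangle+\kappa\langle|z|\rangle+O(E)\le-\tfrac1{2H}\langle|z|\rangle+C_1E,$$

where $C_1$ does not depend on $\iota$.

The designer's conditional payoff in period $t$ is

$$1-d_t-\iota\,\mathbb P_t(a_t=\mathsf N,\ \omega_t=1)\le u^*-(1-\iota)d_t+\iota\,\frac{\bar\theta}{k\theta}\,w_t .$$

Here $\bar\theta/(k\theta)\in[1/(2k),1]$. Take $\iota=1/(2+2C_1)$, sum over $t$, and use (7). ∎

Call a signal *favorable* if the designer's posterior probability of state $0$ is at least $1/4$. This notion does not depend on $\theta$. After a favorable signal, $\mathsf N$ loses at least $k/8>H$. After any other signal, $\mathsf B$ loses at least $3k/8>H$. So the receiver chooses between $\mathsf B$ and $\mathsf S$ after favorable signals, and between $\mathsf N$ and $\mathsf S$ otherwise.

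Let $A_t$ be the event that he takes $\mathsf S$ after a favorable signal. For $\rho\in(0,1]$ with $\rho\ge r$, define

$$g_t=H-L_t,\qquad \phi_t=\log\frac{H+\rho}{g_t+\rho}\ge0 .$$

The quantity $\phi_t$ measures the depth of a punishment. The second step shows that the designer pays in proportion to this depth, whatever form the punishment takes.

**Lemma 9.** *$\sum_t\mathbb E\big[\mathbf 1_{A_t}(1+\phi_{t+1})\big]=O(\mathcal R)$, uniformly in $\rho$.*

*Proof.* We have $Q_t\le\min\{1,k\nu_t(0)\}+\gamma H$, so $H-Q_t\ge(1-k\nu_t(0))^+$. Also $\mathbb E^R_t[H-Q_t]=g_t$ and $\mathbb E_t^R[k\nu_t(0)-1]=kr$. Therefore

$$\mathbb E_t^R\,(k\nu_t(0)-1)^+\le g_t+kr.\tag{10}$$

Favorable signals have $k\nu_t(0)\ge4$, so $\mathbb P_t(A_t)=O(g_t+\rho)$.

The action taken satisfies $\ell(a_t,\nu_t)-1\le(k\nu_t(0)-1)^+$. This is immediate for $\mathsf S$ and $\mathsf N$. For $\mathsf B$ it follows from $k(1-\nu_t(0))\le H\le k/2$. Since $\gamma g_{t+1}=(H-Q_t)+\ell(a_t,\nu_t)-1$, inequality (10) yields

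$$\mathbb E_tg_{t+1}=O(g_t+\rho).\tag{11}$$

Now $(\phi_t-\phi_{t+1})^+\le(g_{t+1}-g_t)^+/(g_t+\rho)$. There are two cases.

- If $g_t>1/2$, this ratio is at most $2|z_t|+2|z_{t+1}|$. Also $\phi_t\,\mathbb P_t(A_t)=O(d_t)$.
- If $g_t\le1/2$, then $z_t\ge3/8$. By (11), the ratio has conditional mean $O(1)=O(|z_t|)$. Also $\phi_t\,\mathbb P_t(A_t)=O((g_t+\rho)\phi_t)=O(1)=O(|z_t|)$.

So the expected total decrease of $\phi$ is $O(\mathcal R)$. Its total increase is no larger, because $\phi_{T+1}=0\le\phi_1$. Finally, use $\mathbb P_t(A_t)\le d_t$ and $\mathbf 1_{A_t}\phi_{t+1}\le(\phi_{t+1}-\phi_t)^++\mathbf 1_{A_t}\phi_t$. ∎

The third step bounds what the designer learns for this price.

**Lemma 10.** *There is $\rho_0>0$ with the following property. If $r\le\rho\le\rho_0$ and $\Theta'\subseteq\Theta$ has diameter at most $\rho$ and measure $e^{-M}>0$, then the average dynamic regret over $\Theta'$ is at least*

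$$c\,\log(1/\rho)\,\big\lfloor\log_2(M^{-1}\log T)\big\rfloor-C.$$

*Proof.* Draw $\theta$ uniformly from $\Theta'$. Best responses can be selected measurably, since there are finitely many pure strategies and their payoffs are polynomial in $\theta$.

For a fixed history and signal, $Q_t(a)$ is a minimum of $O(1)$-Lipschitz functions of the belief, as in Section 2.3. It therefore varies by at most $C_2\rho$ over $\Theta'$. Take $\rho_0\le\min\{1/(4C_2),e^{-12}\}$.

We apply Lemma 7 with $\lambda=\log(1/\rho)\le M$ and $Y=1/\theta$, whose density is at most $e^M$. Let

$$c_t=C\,\mathbb E\big[d_t+|w_t|+|z_{t+1}|+X_t+\mathbf 1_{A_t}(1+\phi_{t+1})\big].$$

By Lemmas 8 and 9, $\sum_tc_t=O(\mathbb E\mathcal R)$. It remains to verify (i) and (ii).

For (i), let $\hat y_t$ be the probability that the current scheme sends a favorable signal in state $1$. Then $|\hat y_t-y_t|=O(d_t)$. So $\hat Y_t=\hat y_t/p^*$ has error $O(d_t+|w_t|)$.

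For (ii), we construct a forecast of the action.

*Favorable signals.* Let $\zeta=\inf_{\theta\in\Theta'}(H-Q_t(\mathsf S))\ge0$. Forecast $\mathsf S$ with probability $q=\min\{1/2,\zeta+t^{-2}\}$, and $\mathsf B$ otherwise.

If he takes $\mathsf B$, the log loss is at most $2q\le2(H-Q_t)+2t^{-2}$. This contributes $O(\mathbb EX_t)+2t^{-2}$.

If he takes $\mathsf S$, then $H-Q_t(\mathsf S)=\gamma g_{t+1}$, so $\zeta\ge\gamma g_{t+1}-C_2\rho$. When $\gamma g_{t+1}\ge2C_2\rho$, we get $\zeta\ge c(g_{t+1}+\rho)$, and the log loss is at most $\phi_{t+1}+O(1)$. Otherwise $\lambda\le\phi_{t+1}+O(1)$, and the log loss is at most $\log2+2\log t$. In both cases the log loss is

$$O\big((1+\lambda^{-1}\log t)(1+\phi_{t+1})\big).$$

*Other signals.* If $Q_t(\mathsf N)<1$ throughout $\Theta'$, every type takes $\mathsf N$, because $Q_t(\mathsf S)\ge1$. Forecast $\mathsf N$ with certainty.

Otherwise $Q_t(\mathsf N)\ge3/4$ throughout $\Theta'$, and we forecast $\mathsf S$ and $\mathsf N$ with equal probabilities. If he takes $\mathsf N$, then $k\nu_t(0)+|z_{t+1}|\ge3/4-L^*\ge1/2$. The log loss, $\log 2$, is therefore at most

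$$\mathbf 1\{a_t=\mathsf S\}+2k\nu_t(0)\,\mathbf 1\{a_t=\mathsf N\}+2|z_{t+1}|.$$

Its expectation is $O(\mathbb E[d_t+|z_{t+1}|])$. This proves (ii). ∎

*Proof of Theorem 3.* Shrink $r_0$ so that $r_0\le\min\{\rho_0,|\Theta|\}$. For large $T$, let $\rho=\max\{r,T^{-1/4}\}$ and $\lambda=\log(1/\rho)$. Then $\Lambda/4\le\lambda\le\Lambda$ and $\lambda\le\frac14\log T$.

Partition $\Theta$ into intervals with lengths in $[\rho/2,\rho]$. Each has $M\le2\lambda$, so Lemma 10 gives average regret at least

$$c\lambda\Big\lfloor\log_2\frac{\log T}{2\lambda}\Big\rfloor-C\ \ge\ c'\,\Psi(r,T)-C.$$

Bounded values of $T$ are absorbed in $C$. This proves (a).

If (b) fails for a constant $c''$, there is a set $\Theta_0$ of positive measure on which the regret is at most $c''\Psi(r,T)$ for all $T$ beyond a common threshold. Some interval of the partition meets $\Theta_0$ in a set $\Theta'$ of measure at least $\rho|\Theta_0|/2$. For this set, $M\le\lambda+\log(2/|\Theta_0|)$.

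If $r=0$, then $M\le2\lambda$ for large $T$. If $r>0$, then $M$ stays bounded. In either case, Lemma 10 gives average regret at least $(c'-o(1))\Psi(r,T)$ on $\Theta'$, for a constant $c'$ independent of $r$ and $\Theta_0$. This is a contradiction when $c''<c'$. ∎

## 6 Discussion

A threat that is free when the receiver's belief is known can be the main cost of learning that belief. For a fixed discount factor, our bounds determine the worst-case size of this cost jointly in the horizon and the default gap.

Three questions remain. First, we have not optimized the dependence on $\gamma$. Second, our algorithms optimize over plans and may use many signals, and we make no claim of computational efficiency. Third, indifference does not force logarithmic regret in every game: if $u=v$, full revelation is optimal and there is nothing to learn. It would be useful to characterize the games in which it does.

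## A Omitted Proofs in Sections 3 and 4

The receiver's quantities are computed under $\hat\mu$ unless stated otherwise. Hidden constants do not depend on $K$. We choose $K$ first and then take $\varepsilon$ small.

### A.1 Repairing One Scheme

Put $c_1=2/D$, $c_2=c_1/p_0$ and $c_3=4c_1/(\gamma p_0^2G)$. Consider signals with probabilities $p_s$, posteriors $\nu_s$ and *deficits* $\Delta_s=(\delta-x_s)^+\le1/(2c_2+2c_3)$. Let $f=\sum_sp_s\Delta_s$. Keep the recommendations, and set

$$p_s'=(1-c_2f-c_3\Delta_s)\,p_s,\qquad \nu'_s=(1-c_1\Delta_s)\,\nu_s+c_1\Delta_s\,\eta_{a_s}.$$

In each state, $\sum_sp_s'\nu'_s(\omega)\le(1-c_2f)\hat\mu(\omega)+c_1f\le\hat\mu(\omega)$. Use the leftover mass to reveal the state and recommend $a^*_\omega$. The repaired scheme has three properties.

**(R1)** The leftover has probability $(c_2+c_3)f$ under $\hat\mu$ and $O(f)$ under $\mu_D$. The designer's current payoff changes by $O(f)$, since $\sum_s\|p'_s\nu'_s-p_s\nu_s\|=O(f)$.

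**(R2)** The true probability of $s$ does not increase, and it remains at least $p_0p_s/2$. Indeed, it was $p_s\langle\nu_s,\mu_D/\hat\mu\rangle$, and the entries of $\mu_D/\hat\mu$ lie in $[p_0,1/p_0]$. The repair multiplies it by at most $(1-c_3\Delta_s)(1+c_1\Delta_s/p_0^2)\le1$.

**(R3)** Suppose the new continuation rent after $s$ is nonnegative and at least the old one. Then the new slack satisfies

$$x'_s\ge(1-c_1\Delta_s)x_s+c_1\Delta_sD\ge\delta.$$

The last step uses $x_s<\delta\le D/2$ when $\Delta_s>0$. Also, $x_s'$ is at most $x_s+2c_1\Delta_s$ plus $\gamma$ times the increase in continuation rent.

### A.2 Proof of Lemma 3

Take an optimal direct persuasive scheme for $\mu$. Its slacks under $\hat\mu$ are at least $-O(\varepsilon)$, so its deficits are at most $2\delta$. Repair it, and let $p_+=\sum_{\Delta_s>0}p_s$.

By (R3), the result is admissible, and signals with positive deficit now have slack $O(\delta)$. By (R1), the payoff falls by $O(\delta p_+)$. By (R2), the expected bonus is at least $\frac{p_0}2p_+(K\delta-O(\delta))$. For large $K$, the bonus covers the loss. ∎

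### A.3 Proof of Lemma 4

Take a plan satisfying (4), and replace its last $j_0$ periods by full revelation, where $j_0\ge1$ is a constant. This preserves (4) and costs at most $j_0$.

Say that a node of the plan has *level* $j$ if $j$ periods follow its own. Deficits vanish at levels below $j_0$. At level $j\ge j_0$, they are at most $\delta_j=2\delta+H\gamma^j$, by (4) and Lipschitz continuity. Choose $j_0$ large enough for Section A.1 to apply at every node. Choose a constant $l_0$ with $(c_2+c_3)\gamma^{l_0}H\le c_1$.

**Construction.** We define a repaired version $P'$ of every subplan $P$, working upward from the leaves. Repair the first scheme of $P$, and continue after signal $s$ with $P'_s$.

The leftover mass starts a *break*. The state is revealed for $l_0$ periods, including the current one, or until the plan ends. Play then resumes at the repaired version of a random node $l_0$ steps below the root of $P$. The first step toward this node is drawn in proportion to the true probability that each signal lost in the repair, which is nonnegative by (R2). Later steps follow the true probabilities in $P$. This lottery is independent of the states and is announced at the end of the break.

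**The receiver's loss does not increase.** Write $Q_s=\ell(a_s,\nu_s)+\gamma L(P_s)$. If $\Delta_s>0$, the level is at least one, and the definition of slack gives $Q_s\ge\gamma p_0G-\delta\ge\gamma p_0G/2$. Thus $c_3Q_s\ge2c_1$. A break has loss at most $\gamma^{l_0}H$. By induction,

$$L(P')\le\sum_sp_s'\,(Q_s+c_1\Delta_s)+(c_2+c_3)f\gamma^{l_0}H\le L(P)-2c_1f+c_1f+c_1f=L(P).$$

**The plan is admissible.** By induction, the repaired continuations are admissible and so have nonnegative rents. These rents have not decreased, so (R3) applies. Signals in a break have slack at least $G$.

**Repaired slacks are small.** Let $e_j$ be the largest value of $L(P)-L(P')$ at level $j$, with $e_{-1}=0$. At that level, $p_s'\ge(1-O(\delta_j))p_s$. Each $Q_s$ is at most $H$ and falls by at most $c_1\delta_j+\gamma e_{j-1}$. Hence $e_j\le O(\delta_j)+\gamma e_{j-1}$, which gives

$$e_j=O(\delta+b_j),\qquad b_j=(j+1)\gamma^j .$$

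By (R3), a level-$j$ signal with positive deficit has new slack $O(\delta+b_j)$.

**The score.** We claim that at level $j$, the score of $P'$ is at least $U(P)-C\sum_{i\le j}b_i$.

If we count the first step of a break as a signal, every $s$ keeps its original true probability. A break has probability $O(f)$ and skips at most $l_0$ units of payoff. Together with (R1), the loss introduced at this node is $O(f)=O(\delta_jp_+)$, where $p_+=\sum_{\Delta_s>0}p_s$. The expected bonus at the node is at least

$$\tfrac{p_0}2\,p_+\big(K\delta-O(\delta+b_j)\big).$$

For large $K$, the bonus minus the loss is at least $-Cb_j$. The claim follows by induction. Since $\sum_jb_j=H^2$, the lemma follows. ∎

## B Omitted Proofs in Section 5

### B.1 Proof of Lemma 7

Let $S_n=\sum_{t\le n}(1+\lambda^{-1}\log t)c_t$. Some $t\le n$ has $c_t\le S_n/n$. The differential entropy of $Y$ is at least $-M$. That of $Y-\hat Y_t$ is at most $\log(2ec_t)$, since the Laplace law maximizes entropy for a given mean absolute value. With (ii), this gives

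$$\log n-M-\log(2eS_n)\le I(Y;h_n)\le S_n+\pi^2/3 .$$

Hence $\log n-M-5\le2S_n$.

Take $n_j=\lfloor e^{2^jM}\rfloor$ for $1\le j\le J:=\lfloor\log_2(M^{-1}\log T)\rfloor$. Since $M\ge12$, we obtain $2^jM\le8S_{n_j}$. Multiply by $\lambda/(2^jM)$ and sum over $j$:

$$J\lambda\le8\sum_tc_t\,(\lambda+\log t)\sum_{j\ge1:\ 2^jM\ge\log t}\frac1{2^jM}\le24\sum_tc_t .$$

The last step holds because the inner sum is at most $\min\{1/M,\,2/\log t\}$. ∎

### B.2 Proof of Theorem 4

There are states $0,1$ and actions $\mathsf B,\mathsf N$. The receiver gets $1$ from $(\mathsf B,0)$ and from $(\mathsf N,1)$, and $0$ otherwise. The designer gets $1$ if he buys and $0$ otherwise. Let $\mu_D(0)=1/3$ and $p_0=1/4$.

Draw $\theta=\mu(0)$ uniformly from an interval around $1/3$. Take its length to be at most $e^{-12}$, and small enough that the likelihood ratios lie within $1\pm1/(8H)$. With $Y=\theta/(1-\theta)$, we have $U^*_{\rm BP}=(1+2Y)/3$.

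Let $d_t=\mathbb P_t(\mathsf N\mid0)$ and $y_t=\mathbb P_t(\mathsf B\mid1)$. Let $g_t\ge0$ be the receiver's optimal discounted gain, from period $t$ on, over always playing $\mathsf N$. Then $g_{T+1}=0$ and

$$(1-\theta)(Y-y_t)=\theta d_t+g_t-\gamma\,\mathbb E_t^Rg_{t+1}.$$

Summing over $t$ gives $\langle Y-y\rangle\ge\langle g\rangle/(2H)$ and $\langle|Y-y|\rangle=O(\langle d\rangle+\langle g\rangle)$. Therefore

$$\mathrm{Reg}^{\rm static}=\tfrac13\langle d\rangle+\tfrac23\langle Y-y\rangle\ge c\,(\langle d\rangle+\langle g\rangle).$$

Call a signal favorable if the designer's posterior probability of state $0$ is at least $1/8$. A *surprise* is $\mathsf N$ after a favorable signal, or $\mathsf B$ after any other signal. The first kind has probability $O(d_t)$. In the second kind, the receiver's posterior of state $0$ is at most $1/4$, so buying requires $\gamma g_{t+1}\ge1/2$. Thus a surprise has probability $O(\mathbb E[d_t+g_{t+1}])$.

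Forecast a surprise with probability $1/(2t^2)$. The log loss is at most $t^{-2}$ without a surprise and $\log2+2\log t$ with one. Estimate $Y$ by the probability of a favorable signal in state $1$, which differs from $y_t$ by at most a constant times the probability of a surprise.

Lemma 7 now applies with $\lambda=1$, a constant $M$, and $c_t=C\,\mathbb E[d_t+g_{t+1}+|Y-y_t|]$. The average static regret is at least $c\log\log T-C$. ∎
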